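# Learning to Help with a Single Loss: The Exact Width of the Rejector

Claude

*Autonomous unpublished manuscript*

## Abstract

In Learning to Help (L2H), a rejector on a client decides whether an input is labelled by a fixed local model or by a trainable server. Wu et al. (2025) recover the multi-class Bayes rule by switching between two losses, one for each party. We determine the price of replacing these two stages by a single smooth loss. With $K$ classes, reject cost $c_e$ and inaccuracy cost $c_1$, let
$$n=\min\Big\{K-1,\ \Big\lceil \frac{c_1}{c_e+c_1-1}\Big\rceil-1\Big\}.$$
Among convex real-analytic losses that have minimizers, the least number of rejector outputs that permits consistency is exactly $n$. This holds however many scores the server has and however the outputs are decoded. For losses, convex or not, with nondegenerate minimizers and Lipschitz derivatives of order $k\ge2$, the best exponent in an excess-risk bound is exactly $1/(2k)$ with fewer than $n$ outputs, and $1/2$ with $n$ outputs. For Learning to Defer, the least number of outputs for convex analytic losses is $K$.

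## 1 Introduction

A device that runs a legacy classifier can improve its predictions by sending some inputs to a server. The L2H framework (Wu & Sarwate, 2024; Wu et al., 2025) trains the server together with a *rejector* that selects these inputs. The rejector runs on the device before the server is contacted, so it should be small and cannot read the server's scores.

Wu et al. (2025) meet this requirement by *stage switching*. The server minimizes cross-entropy, and the rejector minimizes a second loss in which the server's label is held constant. The client then needs only one number to make its decision. The procedure does not minimize a common objective, and the server receives no signal from the rejector. A natural improvement would be one smooth, jointly convex, consistent loss with an equally small rejector. Such a loss exists for binary abstention (Cortes et al., 2016).

In this work, we show how far this improvement can go. The *width* of a rejector is the number of learned outputs that the client evaluates. Width $K-1$ suffices, since the client can then estimate all class probabilities, but this is the task that was meant for the server. The threshold turns out to be the number $n$ in the abstract.

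| Training objective | Width | Best guarantee |
|---|---|---|
| Stage switching (Wu et al., 2025) | $1$ | consistent, stage by stage |
| Joint, convex and analytic | $<n$ | never consistent |
| Joint, convex and analytic | $\ge n$ | consistent |
| Joint, nondegenerate, $C^{k,1}$ | $<n$ | excess-risk exponent $1/(2k)$ |
| Joint, nondegenerate, $C^\infty$ | $<n$ | no positive exponent |
| Joint, nondegenerate, $C^{k,1}$ or $C^\infty$ | $\ge n$ | excess-risk exponent $1/2$ |

The analytic class covers convex losses assembled from exponentials, logistic terms, log-sum-exp and polynomials, provided their minimizers exist.

The obstruction is geometric. The posteriors for which the client should answer locally form a polytope with a corner where $n$ facets meet. We prove that the minimizer of a convex analytic loss cannot describe this corner in fewer than $n$ coordinates.

### Related works

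**Learning with Abstention.** Ni et al. (2019) give a calibration condition for a one-output rejector decoded by its sign, and show that exponential and logistic pairwise losses violate it. Mao et al. (2024) rule out many losses of a product form. They also give consistent joint losses built from nonconvex or nonsmooth components, and consistent two-stage methods. These negative results concern one output and particular families of losses. Ours cover every convex analytic loss with minimizers, every width and every decoding rule.

**Learning to Defer (L2D).** The consistent surrogates of Mozannar & Sontag (2020), Verma & Nalisnick (2022) and Montreuil et al. (2026b) read all class scores to decide whether to defer. Wu et al. (2025, Appendix B) identify this feature as a drawback for client devices. We show that no convex analytic L2D loss with minimizers can read fewer. Montreuil et al. (2026a) prove inconsistency for product losses in a related routing problem.

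**Dimension and regret of surrogates.** Ramaswamy & Agarwal (2016) and Finocchiaro et al. (2021) bound the total dimension of a consistent convex surrogate. Our total dimension is unrestricted, and convexity alone does not force a wide rejector (Theorem 4.1(b)). Frongillo & Waggoner (2021) show that smooth, locally strongly convex surrogates cannot beat exponent $1/2$. For narrow rejectors, we replace this barrier by the exact value $1/(2k)$.

**Polynomial descriptions of corners.** The obstruction to representing a quadrant by the sign of one polynomial goes back to Minsky & Papert (1969); see Bun & Juvekar (2026) for recent quantitative bounds. Grötschel & Henk (2003) bound the number of polynomial inequalities needed to describe a polyhedron. The parity argument in Proposition 3.1 is an explicit form of Bröcker's method of fans (Andradas et al., 1996). We add control of the scale, and extend the argument to possibly singular minimizer maps using arc symmetry (Kurdyka, 1988). Our analytic upper bound adapts the elementary symmetric polynomials of Bernig (1998) and Averkov (2008).

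## 2 Problem formulation

### 2.1 Generalized 0-1 loss and the Bayes rule

Fix an input $x$, and let $\eta$ be the conditional law of its label, a point of the simplex $\Delta\subset\mathbb R^K$ with $K\ge2$. Relabel the classes so that the fixed client predicts $m(x)=K$, and put $N=K-1$.

The action LOCAL has expected cost $1-\eta_K$. The action REMOTE with server label $i$ has expected cost $c_e+c_1(1-\eta_i)$. We assume
$$0<c_e<1,\qquad \kappa\triangleq c_e+c_1-1\ge0 .$$
The second condition, also imposed by Wu et al. (2025), says that a server error costs at least as much as a client error.

The cost of server label $i$ minus the cost of LOCAL is
$$h_i(\eta)=\kappa+\eta_K-c_1\eta_i .$$
Put $H(\eta)=\min_{i\le N}h_i(\eta)$. Since $h_K=\kappa(1-\eta_K)+c_e\eta_K\ge0$, LOCAL is optimal exactly when $H\ge0$.

Let $n\ge1$ be the largest integer with $n\le N$ and $n\kappa<c_1$. This is the number in the abstract, with $c_1/0=\infty$. It counts how many labels can tie with LOCAL at an interior posterior.

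**Proposition 2.1.** *There are $\omega\in(0,1]$ and an affine map $z\mapsto\eta(z)$ from $[-\omega,\omega]^n$ into the relative interior of $\Delta$ such that:*

- *if all $z_i>0$, then LOCAL is the only optimal action;*
- *if some $z_i<0$, then LOCAL has excess cost $\max_i(-z_i)$.*

The proof is in Appendix A.

### 2.2 Joint surrogate loss functions

A *joint surrogate of width $d$* consists of a loss $L(u,y)$, where $u=(r,e)\in\mathbb R^d\times\mathbb R^D$, and two links. The first maps $r$ to LOCAL or REMOTE. The second maps $u$ to the server's label. The dimension $D$ is arbitrary, and the loss and links may depend on $K$, the costs and $m(x)$.

Write $C_\eta(u)=\sum_y\eta_yL(u,y)$ and $\mathcal R_L(u,\eta)=C_\eta(u)-\inf C_\eta$. Let $\mathcal R(u,\eta)$ be the excess expected cost of the action linked to $u$. We consider three guarantees.

- The surrogate is **consistent** if $\mathcal R_L(u,\eta)=0$ implies $\mathcal R(u,\eta)=0$.
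- It is **calibrated** if, for each $\eta$, every $u$ with sufficiently small $\mathcal R_L(u,\eta)$ has $\mathcal R(u,\eta)=0$.
- It has **exponent** $\alpha\in(0,1]$ if $\mathcal R\le C\,\mathcal R_L^{\alpha}$ for some constant $C$ and all $u,\eta$.

The first is the pointwise form of the definition in Wu et al. (2025), and is the weakest; Khurana et al. (2025) compare it with calibration. By Jensen's inequality, the third is equivalent to the same inequality between excess risks for all distributions and all measurable score functions.

Let $W$ be the subspace of directions along which every $L(\cdot,y)$ is invariant, such as a common shift of softmax logits. We study two classes of surrogates.

- A surrogate is **convex analytic** if each $L(\cdot,y)$ is convex and real-analytic on $\mathbb R^{d+D}$, and $C_\eta$ attains its infimum for every interior $\eta$. Its Hessian may be singular.
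- For an integer $k\ge2$, a surrogate is **$k$-curved** if each $L(\cdot,y)$ is $C^{k,1}$ and its minimizers are nondegenerate. Here $C^{k,1}$ means that the $k$-th derivatives are locally Lipschitz. Nondegenerate means that, for interior $\eta$, the restriction of $C_\eta$ to $W^\perp$ has a unique minimizer, continuous in $\eta$, at which its Hessian is positive definite. Convexity is not required.

**Stage switching is not joint minimization.** Theorem 3.2 of Wu et al. (2025) must be read stage by stage, as in its proof. Take $K=3$, $c_1=1$, $c_e=1/4$ and $\eta=(0.8,0.1,0.1)$, so that REMOTE is strictly optimal. If the server scores favour label 2, their rejector loss has expectation
$$0.15\ln\sigma(r_2-r_1)-0.1\ln\sigma(r_1-r_2),$$
where $\sigma$ is the sigmoid. The sum of their two losses therefore tends to $-\infty$ as $r_1-r_2\to\infty$, which selects LOCAL.

## 3 Lower bounds for joint surrogate loss functions

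### 3.1 A corner cannot be compressed

Let $B\subset\mathbb R^n$ be an open cube centred at $0$. Call a continuous map $u:B\to\mathbb R^l$ *implicit* if its graph is the common zero set in $B\times O$ of finitely many polynomials, where $O$ is an open ball or all of $\mathbb R^l$. Polynomial maps are implicit, and so is $z\mapsto z^{1/3}$.

**Proposition 3.1.** *Let $F$ consist of $d<n$ coordinates of an implicit map, and let $\theta>0$. For all sufficiently small $t>0$, there are $z,z'\in B$ with $F(z)=F(z')$ and*
$$t^{1+\theta}\le z_i\le t,\qquad t^{1+\theta}\le|z_i'|\le t\qquad(i\le n),$$
*such that some $z_i'$ is negative.*

The proof is in Appendix B. For example, $F(z)=z_1z_2$ separates the positive quadrant from its two neighbours but confuses it with the opposite quadrant. The map $\min(z_1,z_2)$ has no such collision, but it is not implicit. Stage switching can produce such a minimum because it passes the server's scores through an argmax before training the rejector.

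### 3.2 Consistency of convex analytic surrogates

**Theorem 3.2.** *Every consistent convex analytic surrogate has width at least $n$.*

The proof is in Appendix C. We approximate the loss near the corner by a locally convex polynomial, whose minimizer is an implicit map. A Łojasiewicz inequality then transfers the collision of Proposition 3.1 to the original loss. Appendix G shows that none of convexity, analyticity and attainment can be dropped.

### 3.3 Regret of curved surrogates

A smooth loss that is not analytic can be consistent at width one, but its excess-risk bound must be weak.

**Theorem 3.3.** *If a $k$-curved surrogate has exponent $\alpha$, then $\alpha\le1/2$. If its width is less than $n$, then $\alpha\le1/(2k)$. In particular, a curved $C^\infty$ surrogate of width less than $n$ has no positive exponent.*

The proof is in Appendix D. The first statement is the square-root barrier of Frongillo & Waggoner (2021), included for completeness. The second already gives $\alpha\le1/4$ when the Hessian is Lipschitz.

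## 4 Surrogate loss functions that meet the bounds

**Theorem 4.1.** *The following surrogates exist.*

*(a) A calibrated convex analytic surrogate of width $n$.*

*(b) For each $k\ge2$, a strongly convex $k$-curved surrogate of width $1$ and exponent $1/(2k)$.*

*(c) A curved $C^\infty$ surrogate of width $n$ and exponent $1/2$. It can be taken convex whenever $c_1/\kappa\notin\{2,\dots,K-1\}$.*

*In each case, the client selects LOCAL exactly when all its outputs are positive, and the server takes the argmax of $K$ scores.*

The proof is in Appendix E. Unused outputs can be added with a quadratic penalty, so Theorems 3.2 and 3.3 are sharp at every width.

**Wide rejectors.** For (a) and the convex case of (c), we use
$$L_P(r,e,y)=\|e-\delta_y\|^2+\varepsilon\sum_{j=0}^{n-1}\ln\cosh\big(r_j-P_j(e)\big),\tag{1}$$
where $e\in\mathbb R^K$, $\delta_y$ is a standard basis vector and $\varepsilon>0$ is small. The server estimates $\eta$, and the rejector learns $n$ functions of that estimate. The task is to make $n$ functions represent all $K-1$ inequalities $h_i\ge0$.

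**Narrow rejectors.** For (b), we give the server $K$ further scores $v$ and use
$$L(r,e,v,y)=\|e-\delta_y\|^2+\|v-\delta_y\|^2+r^2-\varepsilon r\int P(v+rb)\,\varphi(b)\,db.\tag{2}$$
Here $P$ is a scalar function with the sign of $H$, and $\varphi$ is a smooth, compactly supported probability density on $\mathbb R^K$. The last term is the standard extension formula from trace theory. It has one more derivative than $P$, which is what makes the exponent sharp.

## 5 Consequences for L2H and L2D

**The architecture of Wu et al.** Their rejector is decoded through $r_1-r_2$, so it has width one after a linear change of variables. It therefore admits a consistent convex analytic joint loss if and only if $K=2$ or $c_1\le2\kappa$. Their main experimental setting, $K=10$, $c_1=1.25$ and $c_e=0.25$, has $n=2$ and admits none. For $c_1=1$, the required width is $\min\{K-1,\lceil1/c_e\rceil-1\}$. A cheaper server thus requires a wider rejector, and the width reaches $K-1$ once $c_e<1/(K-1)$.

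**Learning to Defer.** In L2D, the system either predicts a label or defers to a fixed expert with label $M$, and pays the 0-1 loss of the answer. A surrogate sees the outcome $(Y,M)\in[K]^2$. The definitions of Section 2.2 apply with this outcome set.

**Corollary 5.1.** *The least width of a consistent convex analytic surrogate for L2D is $K$. Every $k$-curved L2D surrogate of smaller width has exponent at most $1/(2k)$.*

The proof is in Appendix F. Thus the softmax loss of Mozannar & Sontag (2020) has optimal width in its class, and one output is insufficient even for binary L2D.

## 6 Conclusion

Stage switching achieves something that no single convex analytic loss with minimizers can: consistency with a one-output rejector when $n>1$. Joint training in this class needs exactly $n$ outputs. For curved losses, the same threshold separates exponent $1/2$ from exponent $1/(2k)$.

Our results concern exact consistency and exponents over unrestricted score functions. They do not measure the error of a particular loss on a particular data set, and hinge-type losses lie outside both classes. We have not determined whether the loss in Theorem 4.1(c) can be convex at the exceptional integer cost ratios.

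## A Proof of Proposition 2.1

For a small $\epsilon>0$, set
$$\eta_K=a,\qquad \eta_i=\frac{\kappa+a-z_i}{c_1}\quad(i\le n),\qquad \eta_i=\epsilon\quad(n<i<K).$$
These coordinates sum to one when
$$a\Big(1+\frac n{c_1}\Big)=1-\frac{n\kappa}{c_1}-(N-n)\epsilon+\frac1{c_1}\sum_iz_i ,$$
which defines $a$ as an affine function of $z$. Since $n\kappa<c_1$, we can choose $\epsilon$ so that $a>c_1\epsilon$ at $z=0$. For small $z$, the point $\eta(z)$ is then interior, $h_i=z_i$ for $i\le n$, and $h_i>0$ for $n<i\le K$. Both claims follow. ∎

## B Proof of Proposition 3.1

We use three standard facts (Bochnak et al., 1998).

1. Images of semialgebraic sets under semialgebraic maps are semialgebraic (Tarski–Seidenberg). Membership in such a set is determined by the signs of finitely many polynomials.
2. The graph of a semialgebraic function lies in the zero set of a nonzero polynomial.
3. If $v$ is a continuous semialgebraic map on $[0,\epsilon)$, then $v(\tau^b)=g(\tau)$ for small $\tau\ge0$, with $b\ge1$ an integer and $g$ analytic near $0$ (Puiseux).

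Implicit maps are semialgebraic. For a vector $w$, write $s^w=(s^{w_i})_i$. The symbol $\asymp$ means that a ratio stays between two positive constants as $s\downarrow0$.

**Lemma B.1.** *Let $u$ be implicit and let $\gamma$ be a polynomial curve with $\gamma(0)=0$. For some odd $b$, the map $\tau\mapsto u(\gamma(\tau^b))$ is analytic on a two-sided neighbourhood of $0$.*

*Proof.* Apply fact 3 to $u\circ\gamma$, with $b$ minimal. The polynomials defining the graph of $u$ vanish at $(\gamma(\tau^b),g(\tau))$ for small $\tau\ge0$. By analyticity, they vanish there for all small $|\tau|$. These points lie in $B\times O$, so $g(\tau)=u(\gamma(\tau^b))$ for both signs of $\tau$. If $b$ were even, $g$ would be even, hence an analytic function of $\tau^2$. Then $b/2$ would also satisfy fact 3, contrary to minimality. ∎

**Lemma B.2.** *Let $f$ be continuous and semialgebraic on $(0,\epsilon)^\nu$, and let $\Lambda\subset(0,\infty)^\nu$ be open and nonempty. There is a nonempty open $\Lambda'\subset\Lambda$ for which one of the following holds:*

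- *for each $w\in\Lambda'$, $f(s^w)=0$ for all small $s>0$;*
- *there is $\alpha\in\mathbb Q^\nu$ with $|f(s^w)|\asymp s^{\alpha\cdot w}$ for each $w\in\Lambda'$.*

*Proof.* By fact 2, $\sum_{i\in I}a_if^i=0$ for a nonempty finite set $I$ and nonzero polynomials $a_i$. Shrink $\Lambda$ so that each $a_i$ has one fixed monomial, with exponent $\beta_i$, whose weight $\beta_i\cdot w$ is strictly the least. Let
$$\mathcal A=\{(\beta_i-\beta_j)/(j-i): i,j\in I,\ i<j\}.$$
Choose a closed ball $\Lambda_0\subset\Lambda$ on which distinct $\alpha\in\mathcal A$ give distinct values of $\alpha\cdot w$. Uniformly on $\Lambda_0$, we have $|a_i(s^w)|\asymp s^{\beta_i\cdot w}$.

Suppose that $s$ is small and $f(s^w)\ne0$. All terms of the relation are then nonzero, and the two largest in absolute value are within a factor $|I|$ of each other. Hence, for a constant $C$ independent of $s$ and $w$,
$$C^{-1}s^{\alpha\cdot w}\le|f(s^w)|\le Cs^{\alpha\cdot w}\tag{3}$$
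for some $\alpha\in\mathcal A$.

For small $s_0$, the set $(0,s_0]\times\Lambda_0$ is therefore a finite disjoint union of relatively closed sets: the set where $f(s^w)=0$, and the sets defined by (3) for each $\alpha$. It is connected, so only one of them is nonempty. Take $\Lambda'$ to be the interior of $\Lambda_0$. ∎

**Proof of the proposition.** We may assume that $\theta$ is rational and that $B=(-\epsilon,\epsilon)^n$ with $\epsilon\le1$. By fact 1, membership in
$$S=\{(t,F(z)):0<t<\epsilon,\ \ t^{1+\theta}\le z_i\le t\text{ for all }i\}\subset\mathbb R^{1+d}$$
is determined by the signs of polynomials $G_1,\dots,G_J$. We include $G_1(t,r)=t$ among them. Put $f_j(t,z)=G_j(t,F(z))$.

*Step 1: orders along monomial curves.* Apply Lemma B.2 to the $f_j$ in turn, starting from
$$\Lambda=\{(w_0,\dots,w_n):0<w_0<w_i<(1+\theta)w_0\text{ for }i\ge1\}.$$
We obtain an open set $\Lambda'\subset\Lambda$ on which each $f_j$ either vanishes in the sense of the lemma or has an exponent $\alpha_j\in\mathbb Q^{n+1}$. Both alternatives are preserved by positive scaling of $w$, so we may take $\Lambda'$ to be a cone. Note that $\alpha_1=(1,0,\dots,0)$.

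*Step 2: the exponents span at most $d+1$ dimensions.* Suppose that $d+2$ of them are linearly independent. The corresponding $G_j$ are $d+2$ polynomials in $d+1$ variables, so they satisfy a nontrivial identity $\sum_\beta c_\beta\prod_jG_j^{\beta_j}=0$. The vectors $\sum_j\beta_j\alpha_j$ are distinct for distinct $\beta$. For generic $w\in\Lambda'$, the nonzero terms of $\sum_\beta c_\beta\prod_jf_j(s^w)^{\beta_j}$ thus have distinct orders in $s$. One term dominates, and the sum cannot vanish. This is a contradiction.

*Step 3: a curve that changes orthant.* Since $d+1<n+1$, some nonzero $v\in\mathbb Z^{n+1}$ with coprime entries is orthogonal to every $\alpha_j$. It has $v_0=0$, so $v_i$ is odd for some $i\ge1$.

Scale a rational point of $\Lambda'$ to obtain an integer point $w^\circ$ such that every $\alpha_j\cdot w^\circ$ is an integer and $w=2w^\circ+v\in\Lambda'$. Then $w_0$ and all $\alpha_j\cdot w$ are even, while some $w_i$ is odd.

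Apply Lemma B.1 to $\gamma(s)=(s^{w_1},\dots,s^{w_n})$. For an odd $b$, each function $\tau\mapsto f_j((\tau^b)^w)$ is analytic near $0$. It either vanishes identically or has the even order $b\,\alpha_j\cdot w$. Hence $f_j(s^w)$ and $f_j((-s)^w)$ have the same sign for every $j$ and all small $s>0$.

Put $t=s^{w_0}=(-s)^{w_0}$ and $z'=\gamma(-s)$. Since $w\in\Lambda$, we have $(t,F(\gamma(s)))\in S$. The signs of all $G_j$ agree, so $(t,F(z'))\in S$ as well. The definition of $S$ supplies the point $z$. The coordinates of $z'$ have the required sizes, and one of them is negative. ∎

## C Proof of Theorem 3.2

We use the Łojasiewicz inequality (Bierstone & Milman, 1988, Theorem 6.4) in the following form. Let $f,g$ be analytic near a compact semialgebraic set, and suppose that every zero of $f$ in the set is a zero of $g$. Then $|f|\ge c|g|^p$ on the set, for some $c>0$ and $p\ge1$.

Suppose that a consistent convex analytic surrogate has width $d<n$.

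*Step 1: strict convexity on $V=W^\perp$.* Let $\eta$ be interior, and suppose that $C_\eta$ is affine on a segment with direction $w$. Each convex function $L(\cdot,y)$ is then affine on the segment, and by analyticity on the whole line. Let $\lambda_y$ be its slope.

A finite convex function that is affine on one line is affine with the same slope on all parallel lines (Rockafellar, 1970, Theorem 8.8). Every $C_{\eta'}$ with $\eta'$ interior is bounded below, so $\sum_y\eta'_y\lambda_y=0$ for all such $\eta'$. Thus all $\lambda_y$ vanish and $w\in W$. It follows that $C_\eta$ is strictly convex on $V$.

Let $u_0\in V$ minimize $C_{\eta(0)}$, and put $\Phi(z,v)=C_{\eta(z)}(u_0+v)$ for $v\in V$. Gradients below are taken in $v$, and $\pi$ is the projection onto the $d$ rejector coordinates.

*Step 2: consistency gives polynomial separation.* Consider
$$E=\|\nabla\Phi(z,v)\|^2+\|\nabla\Phi(z',v')\|^2+\|\pi(v-v')\|^2$$
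on the compact set where
$$z\in[0,\omega]^n,\quad z'\in[-\omega,\omega]^n,\quad \min_iz_i'\le0,\quad \|v\|,\|v'\|\le1.$$
If $E=0$, then $u_0+v$ and $u_0+v'$ are minimizers for $\eta(z)$ and $\eta(z')$ with the same rejector output. By consistency and Proposition 2.1, this forces $\prod_iz_iz_i'=0$. Also, $\nabla\Phi(0,v)$ vanishes only at $v=0$. Two applications of the Łojasiewicz inequality give $c>0$ and $p\ge1$ such that
$$E\ge c\,\Big|\prod_iz_iz_i'\Big|^p,\qquad \|\nabla\Phi(0,v)\|\ge c\|v\|^p\quad(\|v\|\le1).\tag{4}$$

*Step 3: a convex polynomial approximation.* Fix an integer $M$ with $2M-1>2np^2$. Let $T(z,v)$ be the Taylor polynomial of $\Phi(z,\cdot)$ at $0$ of degree $2M$, plus $\|v\|^{2M}$. Since $\Phi$ is affine in $z$, $T$ is a polynomial in $(z,v)$.

The Taylor remainder has Hessian $O(\|v\|^{2M-1})$, uniformly in $z$, while $\nabla^2\|v\|^{2M}\succeq2M\|v\|^{2M-2}I$. On a small ball $\|v\|\le\rho\le1$, the difference $T-\Phi$ is therefore convex in $v$, and
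$$\|\nabla T-\nabla\Phi\|\le C\|v\|^{2M-1}.\tag{5}$$
In particular, $T(z,\cdot)$ is strictly convex on this ball.

The function $T(0,\cdot)$ is minimized at $0$, so its values on the boundary sphere exceed its value at the centre. This remains true for small $z$. Hence $T(z,\cdot)$ has exactly one critical point $v(z)$ in the open ball, namely its minimizer. Uniqueness and compactness make $v(z)$ continuous. The map $z\mapsto u_0+v(z)$ is thus implicit: its graph is defined by $\nabla T=0$ and the linear equations of $V$.

By (4) and (5),
$$c\|v(z)\|^p\le\|\nabla\Phi(0,v(z))\|\le C\|z\|+C\|v(z)\|^{2M-1}.$$
For small $z$, the last term can be absorbed into the left side. So $\|v(z)\|=O(\|z\|^{1/p})$, and (5) gives
$$\|\nabla\Phi(z,v(z))\|=O\big(\|z\|^{(2M-1)/p}\big).$$

*Step 4: the collision.* Apply Proposition 3.1 to $F(z)=\pi(u_0+v(z))$ with $\theta=1$. At the resulting points $(z,v(z),z',v(z'))$, the last term of $E$ vanishes and $|\prod_iz_iz_i'|\ge t^{4n}$. Therefore
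$$c\,t^{4np}\le E\le C\,t^{2(2M-1)/p}$$
for all small $t$. This contradicts the choice of $M$. ∎

## D Proof of Theorem 3.3

Let $u(z)=(r(z),e(z))$ be the minimizer of $C_{\eta(z)}$ in $W^\perp$. The first-order condition is a $C^{k-1,1}$ equation with invertible derivative in $u$. Since $u(z)$ is continuous, the implicit function theorem shows that it is $C^{k-1,1}$ near $0$. The Hessians are locally bounded, so
$$\mathcal R_L(u,\eta(z))\le C\|u-u(z)\|^2\tag{6}$$
for $z$ near $0$ and $u$ near $u(0)$.

A positive exponent implies consistency. Hence $r(z)$ is linked to LOCAL whenever all $z_i>0$.

For the first claim, use the scores $u(t\mathbf 1)$ at the posterior $\eta(-t\mathbf 1)$. Then $\mathcal R=t$ and $\mathcal R_L=O(t^2)$, so $\alpha\le1/2$.

For the second claim, let $F$ be the Taylor polynomial of $r$ at $0$ of degree $k-1$. Then $\|r(z)-F(z)\|=O(\|z\|^k)$. Fix $\theta>0$, and take $z,z'$ from Proposition 3.1. Since $F(z)=F(z')$,
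$$\|r(z)-r(z')\|=O(t^k).$$
Use the scores $(r(z),e(z'))$ at the posterior $\eta(z')$. They select LOCAL, so $\mathcal R\ge t^{1+\theta}$. By (6), $\mathcal R_L=O(t^{2k})$. Letting $t\to0$ gives $2k\alpha\le1+\theta$, and $\theta$ is arbitrary. ∎

## E Proof of Theorem 4.1

Call the route *wrong* if it is LOCAL with $H(\eta)<0$ or REMOTE with $H(\eta)>0$. The label $i=\arg\max_l e_l$ satisfies $h_i(\eta)\le H(\eta)+2c_1\|e-\eta\|$, and the optimal cost relative to LOCAL is $\min\{0,H\}$. Hence
$$\mathcal R\le|H(\eta)|\,\mathbf 1_{\text{wrong route}}+2c_1\|e-\eta\|.\tag{7}$$
Since $\mathcal R$ is bounded, an exponent need only be checked when $\mathcal R_L$ is small. We also use the inequality
$$\sum_{i\in S}h_i(\eta)\ge|S|(\kappa+\eta_K)-c_1\qquad(S\subset[N],\ \eta\in\Delta).\tag{8}$$
When $n<N$, the definition of $n$ gives $(n+1)\kappa\ge c_1$, and in particular $\kappa>0$.

**Lemma E.1.** *Let $P_0,\dots,P_{n-1}$ be smooth on $\mathbb R^K$, with $\varepsilon\sum_j\sup\|\nabla^2P_j\|\le1$. Then the loss (1) has positive definite Hessian everywhere, and*
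$$\mathcal R_L=\|e-\eta\|^2+\varepsilon\sum_j\ln\cosh(r_j-P_j(e)).\tag{9}$$

*Proof.* Put $s_j=r_j-P_j(e)$. The second derivative in a direction $(a,b)$ is
$$2\|b\|^2-\varepsilon\sum_j\tanh(s_j)\,b^\top\nabla^2P_j\,b+\varepsilon\sum_j\frac{(a_j-\nabla P_j\cdot b)^2}{\cosh^2s_j}.$$
The first two terms sum to at least $\|b\|^2$. The third is nonnegative, and is positive if $b=0$ and $a\neq0$. Finally, $C_\eta$ equals the right side of (9) up to a constant, and that side vanishes at $(r,e)=(P(\eta),\eta)$. ∎

### E.1 Part (a)

We construct $n$ analytic functions such that, on $\Delta$,
$$H>0\ \Rightarrow\ \min_jP_j>0,\qquad H<0\ \Rightarrow\ \min_jP_j<0.\tag{10}$$
If $n=N$, take $P_j=h_{j+1}$. Otherwise, choose $\lambda>0$ with $\exp(\lambda\kappa/(n+2))\ge2N+1$, and put $\zeta_i=\exp(\lambda h_i)-1$. For $0\le j<n$, let $P_j$ be the coefficient of $s^j$ in
$$Q(s)=\prod_{i\le N}(s+\zeta_i).$$
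The first implication in (10) is clear. For the second, suppose that all $P_j\ge0$. We show that $H\ge0$.

Let $S$ index the $n+1$ smallest of $h_1,\dots,h_N$. By (8), $\sum_{i\in S}\zeta_i\ge\lambda\sum_{i\in S}h_i\ge0$. For $i\notin S$, applying (8) to $S\cup\{i\}$ gives $(n+2)h_i\ge\kappa$, so $\zeta_i\ge2N$. Expand
$$\prod_{i\notin S}(1+s/\zeta_i)^{-1}=\sum_{l\ge0}b_ls^l .$$
Here $b_0=1$ and $|b_l|\le(\sum_{i\notin S}1/\zeta_i)^l\le2^{-l}$. Every partial sum of this series is therefore positive on $[0,1]$.

Divide $Q$ by its factors outside $S$ and compare the coefficients of degree less than $n$. This gives
$$\prod_{i\in S}(s+\zeta_i)=s^{n+1}+s^n\sum_{i\in S}\zeta_i+\frac1{\prod_{i\notin S}\zeta_i}\sum_{j<n}P_js^j\sum_{l<n-j}b_ls^l .$$
The right side is positive on $(0,1]$. A negative $h_i$ would have $i\in S$ and would give a root $-\zeta_i\in(0,1)$. So $H\ge0$, which proves (10).

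The same formulas define $P_j$ on $\mathbb R^K$. Multiply each $P_j(e)$ by $\exp(-\|e\|^2)$. This preserves signs and analyticity, and makes the second derivatives bounded. By Lemma E.1, the loss (1) is convex analytic for small $\varepsilon$.

As $\mathcal R_L\to0$, (9) forces $(r,e)\to(P(\eta),\eta)$. Eventually $\arg\max e$ is a most likely label, and by (10) the route is not wrong. The surrogate is therefore calibrated. ∎

### E.2 Part (b)

For $h\in\mathbb R^N$, let $\mu(h)=(\sum_i1/h_i)^{-1}$ if all $h_i>0$, and let $\mu(h)=0$ otherwise. Define
$$P=\mu(h)^k-\sum_{i\le N}\max\{-h_i,0\}^k .$$
Then $P$ has the sign of $H$, and $|P|\ge(|H|/N)^k$.

We check that $P$ is $C^{k-1,1}$. This is clear for the sum. On the open orthant, $\partial_i\mu=\mu^2/h_i^2$. By induction, every derivative of $\mu^k$ of order $j$ is $\mu^{k-j}$ times a polynomial in the ratios $\mu/h_i\in(0,1]$. Also, $\mu$ is at most the distance to the boundary of the orthant. So the derivatives of order less than $k$ extend by zero, and those of order $k$ are bounded, as required.

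View $P$ as a function on $\mathbb R^K$, and multiply it by a smooth, compactly supported function equal to $1$ on $\Delta$. Put $\Psi(r,v)=r\int P(v+rb)\varphi(b)\,db$. Integration by parts in $b$ gives
$$\nabla_v\Psi=-\int P(v+rb)\nabla\varphi(b)\,db,\qquad \partial_r\Psi=\int P(v+rb)\big[\varphi-\operatorname{div}(b\varphi)\big](b)\,db .$$
Thus $\nabla\Psi$ is $C^{k-1,1}$ and globally Lipschitz. For small $\varepsilon$, the loss (2) is $C^{k,1}$ with Hessian between $I$ and $3I$. It is therefore strongly convex and $k$-curved.

Up to a constant, its conditional risk is $\|e-\eta\|^2+G(r,v)$, where
$$G(r,v)=\|v-\eta\|^2+r^2-\varepsilon\Psi(r,v).$$
At $(0,\eta)$, we have $G=0$, $\nabla_vG=0$ and $\partial_rG=-\varepsilon P(\eta)$. The upper Hessian bound gives $\min G\le-\varepsilon^2P(\eta)^2/6$.

A wrong route has $rP(\eta)\le0$, so convexity gives $G(r,v)\ge-\varepsilon rP(\eta)\ge0$. Hence
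$$\mathcal R_L\ge\|e-\eta\|^2+\frac{\varepsilon^2}6P(\eta)^2\,\mathbf 1_{\text{wrong route}}.\tag{11}$$
Together with (7) and $|P|\ge(|H|/N)^k$, this gives exponent $1/(2k)$. ∎

### E.3 Part (c)

We construct $n$ smooth functions such that
$$\min_jP_j\ge H,\qquad\text{with equality when }H\le0.\tag{12}$$
If $n=N$, take $P_j=h_{j+1}$. Otherwise, put $g_0=\kappa-c_1/(n+1)\ge0$ and $g=\eta_K+g_0$, and work where $g>0$. By (8), at most $n$ of $h_1,\dots,h_N$ are less than $g$. We assign the nonpositive ones to distinct outputs in a smooth way.

Choose smooth functions $\chi,\beta:\mathbb R\to[0,1]$ as follows. The function $\chi$ equals $1$ on $(-\infty,0]$ and $0$ on $[1/2,\infty)$. The function $\beta$ equals $1$ on $[0,1]$ and $0$ outside $(-\frac1{2K},1+\frac1{2K})$. For $i\le N$ and $0\le j<n$, define
$$a_i=\chi\Big(\frac{h_i}g-\frac12\Big),\qquad p_i=\frac iK+\sum_{l<i}a_l,\qquad w_{ij}=\chi\Big(\frac{h_i}g\Big)\beta(p_i-j),$$
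$$P_j=\sum_iw_{ij}h_i+\Big(1-\sum_iw_{ij}\Big)(1+\kappa).$$

If $w_{ij}\ne0$, then $a_i=1$, so $p_l-p_i\ge1+1/K$ for every $l>i$. Hence each $j$ has at most one nonzero weight $w_{ij}$. Since $H\le1+\kappa$, it follows that $P_j\ge H$.

If $h_i\le0$, then $a_i=1$, and $\sum_la_l\le n$ gives $0<p_i<n$. For $j=\lfloor p_i\rfloor$, we get $w_{ij}=1$ and $P_j=h_i$. This proves (12).

*Case 1: $n=N$ or $g_0>0$.* This is the case $c_1/\kappa\notin\{2,\dots,K-1\}$. The map $P$ is smooth on a neighbourhood of $\Delta$ in $\mathbb R^K$. Multiply it by a cutoff that equals $1$ on $\Delta$ and has compact support in this neighbourhood, and use the loss (1). By Lemma E.1, the loss is convex and curved.

For small $\mathcal R_L$, (9) and the Lipschitz continuity of $P$ give
$$\|e-\eta\|+\|r-P(\eta)\|=O(\mathcal R_L^{1/2}).$$
By (12), a wrong route has $|H(\eta)|\le\|r-P(\eta)\|$. Now (7) gives exponent $1/2$.

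*Case 2: $n<N$ and $g_0=0$.* The map $P$ is smooth on the interior of $\Delta$. With $\hat\eta=\operatorname{softmax}(e)$, use
$$L(r,e,y)=-\ln\hat\eta_y+\|r-P(\hat\eta)\|^2 .$$
This loss is $C^\infty$. For interior $\eta$, its minimizers satisfy $\hat\eta=\eta$ and $r=P(\eta)$. Modulo a common shift of $e$, the minimizer is unique, continuous in $\eta$ and has positive definite Hessian.

Pinsker's inequality gives $\mathcal R_L\ge\frac12\|\hat\eta-\eta\|^2+\|r-P(\hat\eta)\|^2$. Applying (12) at $\hat\eta$ shows that a wrong route has
$$|H(\eta)|\le|H(\eta)-H(\hat\eta)|+\|r-P(\hat\eta)\|.$$
The function $H$ is Lipschitz, so (7), with $\hat\eta$ in place of $e$, gives exponent $1/2$. ∎

## F Proof of Corollary 5.1

Appendices C and D use the target loss only through Proposition 2.1, and apply to any finite outcome set. It suffices to prove that proposition for L2D with $n=K$ and with deferral in the role of LOCAL.

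For $z\in\mathbb R^K$, set $a=(1+\sum_iz_i)/K$ and $\eta_i=a-z_i$. Define
$$\Pr(Y=i,M=i)=\frac aK,\qquad \Pr(Y=i,M=j)=\frac{\eta_i-a/K}{K-1}\quad(j\ne i).$$
This law is affine in $z$ and uniform at $z=0$. The expert has accuracy $a$, and $Y$ has marginal $\eta$. Predicting $i$ therefore costs $z_i$ more than deferring. Both lower bounds follow.

For the upper bound, take the loss of Mozannar & Sontag (2020) with the deferral logit fixed at zero:
$$L=-\ln q_Y-\mathbf 1_{M=Y}\ln q_{K+1},\qquad q=\operatorname{softmax}(r_1,\dots,r_K,0).$$
It is convex analytic, and its minimizers satisfy $q\propto(\eta,\Pr(M=Y))$. Choosing the largest coordinate of $q$ is consistent and has width $K$. ∎

## G The hypotheses of Theorem 3.2 are needed

Each example below has width one. Index the actions by $a\in\{0,\dots,K\}$, with $0$ for LOCAL. Their costs $\ell_a(y)$ lie in $[0,\bar c]$, where $\bar c=c_e+c_1$.

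**Without analyticity.** In Appendix E.2, replace the power $s^k$ in both terms of $P$ by $\exp(-1/s)$, extended by zero at $s=0$. Derivatives of $\mu$ grow at most like powers of $1/\mu$, so $P$ is $C^\infty$. The loss (2) is then $C^\infty$ and strongly convex, and (11) shows that it is calibrated.

**Without convexity.** On $\mathbb R^{K+1}$, take the polynomial
$$L(u,y)=\sum_au_a^2\,\ell_a(y)+\bar c\,(\|u\|^2-1)^2 .$$
Its minimizers exist, are supported on optimal actions, and satisfy $\|u\|^2\ge1/2$. Let $r=u_0$. Selecting LOCAL when $r^2>1/4$, and otherwise the label with largest $|u_i|$, is consistent.

**Without attainment.** Add a server score $\tau$, write $\langle s\rangle=\sqrt{s^2+\exp(2\tau)}$, and take
$$L(u,\tau,y)=\sum_au_a\ell_a(y)+(\bar c+1)\Big[\sum_a(\langle u_a\rangle-u_a)+\Big\langle\sum_au_a-1\Big\rangle\Big].$$
This loss is convex and real-analytic. The bracket is at least the $\ell_1$ distance from $u$ to the simplex of actions, and tends to zero on that simplex as $\tau\to-\infty$. Along any minimizing sequence, $u$ therefore approaches the face spanned by the optimal actions. Selecting LOCAL when $r=u_0>1/2$, and otherwise the label with largest $u_i$, is calibrated.
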